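\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Hp}{\mathbb H}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\pv}{\operatorname{p.v.}}
\newcommand{\eqd}{\stackrel{d}{=}}

\title{Nonparametric identification and estimation of two--tier\\ stochastic frontier models based on the characteristic function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The composed error of a two--tier stochastic frontier model consists of noise and two one--sided terms of opposite sign. We show that these can be separated in a single cross section without a parametric law for either one--sided term. If the three terms are independent, the noise is normal with unknown variance, and the one--sided terms have nonincreasing densities, then the frontier and all three distributions are identified, unless both one--sided terms are uniform with different ranges. We also give a closed--form estimator based on the empirical characteristic function. It recovers the frontier and the two one--sided means at the minimax rate $(\log n)^{-(m+1)/2}$, for $m$--smooth nonincreasing densities satisfying a moment bound and a lower bound on the characteristic function, given an upper bound on the noise variance. On the same classes it yields consistent goodness--of--fit tests for one tier that leave the other tier unspecified.
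\end{abstract}

\section{Introduction}\label{intro}

The stochastic frontier model (SFM) of Aigner et al.\ (1977) and Meeusen and van den Broeck (1977) attributes the gap between an outcome and its frontier to noise and to one nonnegative inefficiency term. Polachek and Yoon (1987) added a second one--sided term, which gives the two--tier SFM
\begin{equation}\label{SFM}
Y=\beta+\varepsilon=\beta+v+w-u,\qquad w\ge0,\quad u\ge0 .
\end{equation}
Here $\beta$ is the frontier, $v$ is symmetric noise, and $v,w,u$ are independent. In a wage equation, for instance, $w$ and $u$ are the amounts that the worker and the employer gain from the other side's lack of information or bargaining power. Applied work reports the two amounts separately, although only $Y$ is observed. Regressors are discussed in Remarks \ref{rem_cov} and \ref{rem_reg}.

In earlier cross--sectional work the two tiers are separated by parametric assumptions. They are exponential in Polachek and Yoon (1987) and Kumbhakar and Parmeter (2009), and half--normal in Papadopoulos (2015); see Papadopoulos (2021) for a survey. Parmeter (2018) avoids a distributional specification, but needs observed determinants that rescale each tier. More is known when $w\equiv0$. Hall and Simar (2002) treat small noise, Schwarz and Van Bellegem (2010) and Kneip et al.\ (2015) treat normal noise of unknown variance, and Florens et al.\ (2020) treat symmetric noise with a flexible parametric family for $u$. Ben--Moshe and Genesove (2025) bound mean inefficiency by moments. Specification tests for the one--tier model are given by Wang et al.\ (2011), Chen and Wang (2012), Meintanis and Papadimitriou (2022) and Papadimitriou et al.\ (2022). With two tiers the composed error is unbounded in both directions even without noise, and it may be exactly symmetric. Neither an endpoint nor skewness is then available, and we know of no nonparametric identification result for \eqref{SFM}.

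Our starting point is the identity behind the test of Meintanis and Papadimitriou (2022). Write $C_\varepsilon+iS_\varepsilon$ for the characteristic function (CF) of $\varepsilon$. If $w\equiv0$ and $u$ is unit exponential, then $S_\varepsilon(t)+tC_\varepsilon(t)=0$ for any symmetric noise. This identity involves only the argument of the CF, as does the deconvolution method of Delaigle and Hall (2016), and it leaves the modulus unused. We show that argument and modulus together suffice to recover two unknown one--sided laws. Roughly speaking, the modulus gives the noise and the product of their CFs, while the argument gives the frontier and the ratio of their CFs.

The main result, Theorem \ref{main}, identifies all of \eqref{SFM} when the noise is normal with unknown variance and the tiers have nonincreasing densities. The only exception is that of two uniform tiers with different ranges. The theorem also covers certain other noise families, and tiers whose CFs have no zeros in the closed upper half--plane. Theorems \ref{upper} and \ref{lower} give the minimax rate for $\beta$, $\E w$ and $\E u$ under normal noise, over sufficiently large classes of nonincreasing densities defined by smoothness, moment and CF bounds. Corollary \ref{test} gives goodness--of--fit tests on these classes.

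The analytic tools are classical. Lemma \ref{unique} is a uniqueness statement of Wiener--Hopf type and is proved by the usual Liouville argument; see Feller (1971, Ch.~XVIII), and D\"oring et al.\ (2024) for L\'evy processes. The absence of zeros for transforms of monotone functions goes back to P\'olya (1918). Integrating the logarithm of an estimated CF against a kernel that removes polynomial terms is borrowed from the estimation of L\'evy models (Belomestny and Reiss, 2006; Trabs, 2014). The lower bound uses the frequency--matching device of Fan (1991).

Section \ref{sec_2} deals with identification, Section \ref{sec_3} with estimation and testing, and Section \ref{sec_4} concludes. Two longer calculations are placed in Appendices \ref{AppA} and \ref{AppB}.

\section{Identification}\label{sec_2}

We call $(\beta,F_v,F_w,F_u)$ a structure. A feature of a structure is identified within a class if it is shared by all structures of that class which produce the same law of $Y$. Independence gives
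\begin{equation}\label{cf}
\varphi_Y(t)=e^{i\beta t}\varphi_v(t)\varphi_w(t)\varphi_u(-t),\qquad t\in\R .
\end{equation}

\subsection{Classes of one--sided laws}

For $Z\ge0$ the function $\varphi_Z(z)=\E e^{izZ}$ is continuous on $\Hp=\{z:\im z\ge0\}$, holomorphic in the interior, and bounded by one. We use three classes of laws on $[0,\infty)$.
\begin{itemize}
\item $\mathcal M$ consists of the laws $p\delta_0+f(x)\,dx$ with $p\in[0,1]$ and $f$ nonincreasing on $(0,\infty)$.
\item $\mathcal Z$ consists of the laws whose support contains $0$ and whose CF has no zero in $\Hp$.
\item $\mathcal Z^*$ is defined like $\mathcal Z$, but finitely many zeros with $\im z>0$ are allowed.
\end{itemize}
The classes $\mathcal Z$ and $\mathcal Z^*$ are closed under convolution. Every infinitely divisible law on $[0,\infty)$ with $0$ in its support is in $\mathcal Z$, including the gamma and lognormal laws. The class $\mathcal Z^*$ contains every absolutely continuous density with $f(0)>0$, $f'\in L^1$ and no real zero of the CF. Indeed $-iz\varphi(z)\to f(0)$ as $|z|\to\infty$ in $\Hp$, so the zeros lie in a compact set.

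If $0$ is in the support of $Z$, then
\begin{equation}\label{oy}
\log\varphi_Z(iy)=o(y),\qquad y\to\infty .
\end{equation}
For every $Z\ge0$ we have the Poisson inequality (Koosis, 1988, Ch.~III)
\begin{equation}\label{poisson}
\log|\varphi_Z(x+iy)|\le\frac y\pi\int_{-\infty}^\infty\frac{\log|\varphi_Z(t)|}{(t-x)^2+y^2}\,dt,\qquad y>0 .
\end{equation}
In particular $\log|\varphi_Z(t)|/(1+t^2)$ is integrable. Equality holds in \eqref{poisson} for $Z\in\mathcal Z$. To see this, note that $-\log|\varphi_Z|$ is then nonnegative, harmonic and continuous up to the boundary. It therefore equals its Poisson integral plus $cy$, and $c=0$ by \eqref{oy}.

\begin{lemma}\label{mono}
Let $Z\in\mathcal M$. Then $\re\{-iz\varphi_Z(z)\}\ge0$ on $\Hp$. Moreover either $Z\in\mathcal Z$, or $Z\eqd h(N+V)$ for some $h>0$, where $V$ is uniform on $(0,1)$, $N$ is independent of $V$ with nonincreasing probabilities on $\{0,1,\dots\}$, and $hN\in\mathcal Z$.
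\end{lemma}

\begin{proof}
Write $f(x)=\Pi((x,\infty))$ for a measure $\Pi$ on $(0,\infty)$. By Fubini's theorem,
\begin{equation}\label{bern}
-iz\varphi_Z(z)=-izp+\int(1-e^{izx})\,\Pi(dx).
\end{equation}
The real part is nonnegative on $\Hp$ and positive when $\im z>0$. At a real $t\ne0$ the right--hand side vanishes if and only if $p=0$ and $\Pi$ is carried by the multiples of $2\pi/|t|$. If there is no such $t$, then $Z\in\mathcal Z$.

Otherwise these $t$, together with $0$, form a proper closed subgroup of $\R$, say $(2\pi/h)\mathbb Z$. Then $f$ is constant on each $[jh,(j+1)h)$, which gives the stated representation. The factor $\varphi_{hN}$ of $\varphi_Z$ equals one on $(2\pi/h)\mathbb Z$. It is nonzero elsewhere in $\Hp$ because $\varphi_Z$ is.
\end{proof}

Thus every nonincreasing density other than a histogram with equal bins belongs to $\mathcal Z$. This includes the half--normal, which is not infinitely divisible.

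\subsection{Separation of the three error terms}

We first treat the model without noise. In each sum or difference below the variables are independent.

\begin{lemma}\label{unique}
Let $w,u,w',u'\in\mathcal Z^*$ and $a\in\R$ satisfy $w-u\eqd a+w'-u'$. Then $a=0$ and $\varphi_w/\varphi_{w'}$ is a rational function. If all four laws are in $\mathcal Z$, then $w\eqd w'$ and $u\eqd u'$.
\end{lemma}

\begin{proof}
Write each of the four CFs as $Be^{\psi}$ on $\Hp$, where $B$ is the finite Blaschke product formed from its zeros. The quotient $\varphi/B$ is bounded, and has modulus at most one on $\R$. Hence $\re\psi\le0$ by the Phragm\'en--Lindel\"of principle. Carath\'eodory's inequality for functions whose real part has one sign, transferred from the disc, gives
\begin{equation}\label{cara}
|\psi(z)|\le C(1+|z|)^2/\im z,\qquad \im z>0 .
\end{equation}
Define
\[
Q(z)=\frac{\varphi_w(z)}{\varphi_{w'}(z)}\quad(\im z\ge0),\qquad
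Q(z)=e^{iaz}\frac{\varphi_{u'}(-z)}{\varphi_u(-z)}\quad(\im z\le0).
\]
By hypothesis the two expressions agree on $\R$, where they are continuous and nonzero. By Morera's theorem $Q$ is meromorphic in the plane, with finitely many zeros and poles. So $Q=\rho e^g$ with $\rho$ rational and $g$ entire.

In $\Hp$ the function $g$ equals $\psi_w-\psi_{w'}$ plus a logarithm of $B_w/(B_{w'}\rho)$. This rational function has no zero or pole in $\Hp$, so its logarithm is $O(\log(2+|z|))$. The lower half--plane is treated in the same way, with the extra term $iaz$. By \eqref{cara},
\[
|g(z)|\le C(1+|z|)^2/|\im z|,\qquad z\notin\R .
\]
On the circle $|z|=R\ge1$ we have $|z^2-R^2|=2R|\im z|$, and so $|(z^2-R^2)g(z)|\le CR^3$. The maximum principle gives $|g(z)|\le CR$ for $|z|\le R/2$. Hence $g(z)=c_0+c_1z$.

Now $Q(iy)=\rho(iy)e^{c_0+ic_1y}$ is real and positive, and $\log Q(iy)=o(y)$ by \eqref{oy}. Positivity forces $\re c_1=0$ and the growth bound forces $\im c_1=0$. Thus $Q$ is rational. Since $Q(-iy)=e^{ay+o(y)}$, again by \eqref{oy}, it follows that $a=0$. If the four laws are in $\mathcal Z$, then $Q$ has no zeros or poles, and therefore $Q\equiv Q(0)=1$.
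\end{proof}

Let $\mathcal V$ be a class of symmetric noise laws with nonvanishing CFs. We call $\mathcal V$ \emph{separated} if any two distinct members satisfy
\begin{equation}\label{sep}
\int_{-\infty}^\infty\frac{|\log\varphi_v(t)-\log\varphi_{v'}(t)|}{1+t^2}\,dt=\infty .
\end{equation}
The family $\{\mathcal N(0,\sigma^2):\sigma\ge0\}$ is separated. So are the symmetric stable laws with unknown scale and unknown index in $[1,2]$. The logistic laws, and the Student--$t$ laws with given degrees of freedom, are separated scale families, because their $\log\varphi_v(t)$ is asymptotically a multiple of $|t|$ that is proportional to the scale. A single known law is trivially separated.

\begin{thm}\label{main}
Consider \eqref{SFM} with independent $v,w,u$, and with the law of $v$ in a separated class $\mathcal V$.
\begin{itemize}
\item[(a)] Within the class $w,u\in\mathcal Z$, the whole structure $(\beta,F_v,F_w,F_u)$ is identified.
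\item[(b)] Within the class $w,u\in\mathcal M$, the whole structure is identified unless $w$ and $u$ are uniform on $[0,h_w]$ and $[0,h_u]$ with $h_w\ne h_u$, a range of length zero being allowed. In that case exactly one other structure gives the same law of $Y$. It is obtained by exchanging the two ranges and replacing $\beta$ by $\beta+h_w-h_u$.
\item[(c)] Within the class $w,u\in\mathcal Z^*$, the frontier $\beta$ and the noise law $F_v$ are identified.
\end{itemize}
\end{thm}

\begin{proof}
Let two structures give the same $\varphi_Y$. Taking moduli in \eqref{cf}, we have almost everywhere
\[
\log\varphi_v-\log\varphi_{v'}=\log|\varphi_{w'}|+\log|\varphi_{u'}|-\log|\varphi_w|-\log|\varphi_u| .
\]
By \eqref{poisson} the right--hand side is integrable against $(1+t^2)^{-1}$. So \eqref{sep} gives $F_v=F_{v'}$. Cancelling $\varphi_v$ in \eqref{cf} leaves $w-u\eqd(\beta'-\beta)+w'-u'$, and Lemma \ref{unique} proves (a) and (c).

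For (b) use Lemma \ref{mono} to write $w\eqd w^\circ+h_wV$ with $w^\circ\in\mathcal Z$, where $h_w=0$ and $w^\circ=w$ if $w\in\mathcal Z$. Do the same for $u$. With $\sinc x=\sin(x)/x$,
\[
\varphi_Y(t)=e^{i\{\beta+(h_w-h_u)/2\}t}\,\varphi_v(t)\varphi_{w^\circ}(t)\varphi_{u^\circ}(-t)\,\sinc(h_wt/2)\sinc(h_ut/2).
\]
Only the last two factors can vanish. If $\varphi_Y$ has a positive zero, the smallest one is $2\pi/\max(h_w,h_u)$. Dividing by the corresponding factor and repeating, we find that $\varphi_Y$ determines the unordered pair $\{h_w,h_u\}$. After both factors are removed, (a) identifies $F_v$, the laws of $w^\circ$ and $u^\circ$, and $\beta+(h_w-h_u)/2$.

It remains to assign the two ranges to the tiers. If $w^\circ\not\equiv0$, its law determines $h_w$: this is zero when $w^\circ$ has a continuous part, and is the smallest positive atom of $w^\circ$ otherwise. The same holds for $u^\circ$, and either range determines the other. If $w^\circ\equiv u^\circ\equiv0$, both tiers are uniform and both assignments are possible.
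\end{proof}

\begin{rem}\label{rem_cov}
The theorem concerns one distribution, so it may be applied conditionally on inputs $X=x$. If its assumptions hold conditionally, it identifies a nonparametric frontier $\beta(x)$ while all three error laws depend on $x$ in an arbitrary way. No variation in $x$ is used. Whenever the whole structure is identified, so are the laws of $w$ and $u$ given $Y$, from which individual scores are computed.
\end{rem}

\begin{rem}\label{rem_sharp}
Neither kind of restriction in Theorem \ref{main} can be dropped. Unit Laplace noise with two exponential tiers of mean $2$ gives the same $Y$ as Laplace noise of scale $2$ with two exponential tiers of mean $1$. Thus some condition such as \eqref{sep} is needed. As for the tiers, the positive density
\[
f(x)=e^{-x}\Big(\frac54-\sin4x-\frac14\cos4x\Big),\qquad x\ge0,
\]
has Laplace transform
\[
\frac1{1+s}\cdot\frac{(s-1)^2+16}{(s+1)^2+16}.
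\]
Its CF has the same modulus as that of the unit exponential, while its mean is $21/17$. Two tiers with this density therefore produce exactly the data of the standard model with two unit exponential tiers. The density is in $\mathcal Z^*$, so (c) cannot be strengthened to (a).
\end{rem}

\subsection{What survives under weaker assumptions}

The next result shows what the argument and the modulus of $\varphi_Y$ each give on their own.

\begin{proposition}\label{weak}
Consider \eqref{SFM} with independent $v,w,u$.
\begin{itemize}
\item[(a)] Let the noise be any symmetric law with nonvanishing CF. Within the class $w,u\in\mathcal Z^*$ the frontier $\beta$ is identified, and so is the net effect $\E w-\E u$ if $\E|Y|<\infty$. Within the class $w,u\in\mathcal Z$ the ratio $\varphi_w/\varphi_u$ is identified as well.
\item[(b)] Let the noise belong to a separated class, and let $w,u\ge0$ be arbitrary. Then $F_v$ is identified and
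\begin{equation}\label{total}
\E w+\E u\ \ge\ \frac2\pi\int_0^\infty\log\frac{\varphi_v(t)}{|\varphi_Y(t)|}\,\frac{dt}{t^2},
\end{equation}
with equality if $w,u\in\mathcal Z$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Take two structures with the same $\varphi_Y$, and put $Z_1=w+u'$ and $Z_2=w'+u$. By \eqref{cf},
\[
e^{i(\beta-\beta')t}\varphi_{Z_1}(t)\varphi_{Z_2}(-t)=|\varphi_{w'}(t)\varphi_{u'}(t)|^2\,\varphi_{v'}(t)/\varphi_v(t)
\]
is real. Hence $Z_1-Z_2\eqd2(\beta'-\beta)+Z_2-Z_1$. Lemma \ref{unique} gives $\beta=\beta'$, and $\E w-\E u=\E Y-\beta$. In $\mathcal Z$ it also gives $\varphi_w\varphi_{u'}=\varphi_{w'}\varphi_u$.

(b) The identification of $F_v$ in the proof of Theorem \ref{main} used only $w,u\ge0$. Apply \eqref{poisson} to $Z=w+u$ at $x=0$, divide by $-y$, and let $y\downarrow0$. By monotone convergence the two sides tend to those of \eqref{total}, since $|\varphi_{w+u}|=|\varphi_Y|/\varphi_v$. Equality in \eqref{poisson} gives equality in \eqref{total}.
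\end{proof}

\section{Estimation and goodness--of--fit tests}\label{sec_3}

\subsection{Estimation with normal noise}

Let $Y_1,\dots,Y_n$ be independent copies of $Y$. For an integer $m\ge0$ and $M\ge1$, let $\mathcal F_m(M)$ be the set of nonincreasing densities $f$ on $[0,\infty)$, with CF $\varphi$, such that
\begin{itemize}
\item[(C1)] $f(0)\le M$ and $\int x^2f(x)\,dx\le M$;
\item[(C2)] $|\varphi(t)|\ge M^{-1}(1+|t|)^{-1}$ for all real $t$;
\item[(C3)] if $m\ge1$, then $f\in C^{m+1}[0,\infty)$ and $\int|f^{(j)}|\le M$ for $1\le j\le m+1$.
\end{itemize}
We call such densities $m$--smooth. No smoothness is required when $m=0$. Condition (C2) keeps $f$ away from the histograms of Lemma \ref{mono}. It holds for some $M$ whenever $f$ has a continuous negative derivative on some interval. This follows from the Riemann--Lebesgue lemma and the bound
\begin{equation}\label{cflow}
|t\varphi(t)|\ge\int(1-\cos tx)\,\Pi(dx),
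\end{equation}
which is the real part of \eqref{bern}. For every $m$, each exponential and half--normal density lies in $\mathcal F_m(M)$ when $M$ is large.

Let $\Theta_m$ be the set of structures with $|\beta|\le M$, with $v\sim\mathcal N(0,\sigma^2)$ for some $0\le\sigma\le\bar\sigma$, and with the densities of $w$ and $u$ in $\mathcal F_m(M)$. The bound $\bar\sigma>0$ is known, but $\sigma$ is not. Let $\ell,\psi_w,\psi_u$ be the continuous logarithms of $\varphi_Y,\varphi_w,\varphi_u$ that vanish at zero. Then
\begin{equation}\label{logcf}
\ell(t)=i\beta t-\tfrac12\sigma^2t^2+\psi_w(t)+\psi_u(-t).
\end{equation}
We extract $\psi_w$ by a linear operation that uses $\ell$ only on a bounded interval.

Fix a smooth complex--valued function $K$, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$, such that
\begin{equation}\label{kernel}
\int K(t)\,dt=0,\qquad \pv\!\int\frac{K(t)}t\,dt=-\pi i,\qquad \int\frac{K(t)-1}{t^{k+1}}\,dt=0\quad(1\le k\le m).
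\end{equation}
To construct it, start from any smooth cutoff and add $\omega(t)\sum_{j=0}^{m+1}a_jt^{-j}$, where $\omega\ge0$ is a smooth bump supported in $(1/2,1)$. Then \eqref{kernel} is a linear system for the $a_j$ with the nonsingular Gram matrix $(\int\omega(t)t^{-j-k}dt)_{j,k}$. For $T>0$ define
\begin{equation}\label{PT}
(P_Tg)(s)=\frac{g(s)}2+\frac1{2\pi i}\pv\!\int\{g(s+t)-g(t)\}\frac{K(t/T)}t\,dt .
\end{equation}

\begin{lemma}\label{bias}
There are constants $C$ and $T_0$, depending only on $m$, $M$ and $K$, such that for every structure in $\Theta_m$, every $T\ge T_0$ and every $|s|\le T/4$,
\[
|(P_T\ell)(s)-\psi_w(s)|\le C\,|s|(1+|s|)^m\,T^{-m-1}.
\]
\end{lemma}

The proof is in Appendix \ref{AppA}. Replacing $Y$ by $-Y$ exchanges the tiers, so the same bound holds for $P_T[\ell(-\,\cdot)]$ and $\psi_u$.

Now put $T=\sqrt{\log n}/(4\bar\sigma)$ and $I=[-2T,2T]$. Let $\varphi_n(t)=n^{-1}\sum_je^{itY_j}$, and let $\ell_n$ be its continuous logarithm on $I$ with $\ell_n(0)=0$. If $\varphi_n$ has a zero in $I$, set $\ell_n\equiv0$. Define
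\[
\widehat\psi_w=P_T\ell_n,\qquad\widehat\psi_u=P_T[\ell_n(-\,\cdot)].
\]
With $s_n=T^{-m-1}$, the two means and the frontier are estimated by
\[
\widehat\mu_w=\frac{\im\widehat\psi_w(s_n)}{s_n},\qquad
\widehat\mu_u=\frac{\im\widehat\psi_u(s_n)}{s_n},\qquad
\widehat\beta=\bar Y-\widehat\mu_w+\widehat\mu_u .
\]
The distribution function of $w$ is estimated by
\[
\widehat F_w(x)=\frac12-\frac1{2\pi}\re\,\pv\!\int_{-T/4}^{T/4}\frac{\exp\{\widehat\psi_w(s)-isx\}}{is}\,ds,
\]
and $\widehat F_u$ is defined likewise. We write $\|\cdot\|_2$ for the $L^2$ norm.

\begin{thm}\label{upper}
There is a constant $C$, depending only on $m,M,\bar\sigma$ and $K$, such that for every $n\ge2$ and every structure in $\Theta_m$, with probability at least $1-Cn^{-1/5}$,
\begin{align}
|\widehat\beta-\beta|+|\widehat\mu_w-\E w|+|\widehat\mu_u-\E u|&\le C(\log n)^{-(m+1)/2},\label{rate1}\\
\|\widehat F_w-F_w\|_2+\|\widehat F_u-F_u\|_2&\le C(\log n)^{-1/2}.\label{rate2}
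\end{align}
\end{thm}

\begin{proof}
We may assume that $n$ is large. By (C2), on $I$ we have
\[
|\varphi_Y|\ge M^{-2}(1+2T)^{-2}n^{-1/8}\ge n^{-1/7}.
\]
Let $\delta=\varphi_n-\varphi_Y$. Then $\E|\delta(t)|^2\le1/n$ and $\E|\delta'(t)|^2\le\E Y^2/n\le C/n$. By Markov's inequality and Chebyshev's inequality, the event
\begin{equation}\label{event}
\int_I(|\delta|^2+|\delta'|^2)\le n^{-3/4},\qquad|\bar Y-\E Y|\le n^{-1/4}
\end{equation}
has probability at least $1-CTn^{-1/4}\ge1-Cn^{-1/5}$. We work on this event.

Since $\delta(0)=0$, we have $\sup_I|\delta|\le n^{-3/8}$, and therefore $|\varphi_n|\ge n^{-1/7}/2$ on $I$. The difference $d=\ell_n-\ell$ satisfies
\[
d'=\frac{\delta'}{\varphi_n}-\frac{\varphi_Y'\,\delta}{\varphi_Y\varphi_n},\qquad\text{so that}\qquad
\|d'\|_{L^2(I)}\le Cn^{2/7-3/8}\le Cn^{-1/12}.
\]
Convolution with $\pv K(t/T)/t$ is bounded on $L^2(\R)$ uniformly in $T$. Indeed, its Fourier multiplier is a constant times the convolution of the sign function with a function whose $L^1$ norm does not depend on $T$. Differentiating \eqref{PT} thus gives $\|(P_Td)'\|_{L^2(J)}\le Cn^{-1/12}$, where $J=[-T/4,T/4]$. Also $(P_Td)(0)=0$. The Cauchy--Schwarz inequality and Hardy's inequality now yield
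\begin{equation}\label{stoch}
|(P_Td)(s)|\le C|s|^{1/2}n^{-1/12}\quad(s\in J),\qquad\int_J\frac{|(P_Td)(s)|^2}{s^2}\,ds\le Cn^{-1/6}.
\end{equation}

We have $\widehat\psi_w-\psi_w=(P_T\ell-\psi_w)+P_Td$. By (C1), $\psi_w(s)=is\,\E w+O(s^2)$ uniformly near zero. Lemma \ref{bias} and \eqref{stoch} give
\[
|\widehat\mu_w-\E w|\le C\big(T^{-m-1}+s_n^{-1/2}n^{-1/12}+s_n\big)\le CT^{-m-1}.
\]
The same holds for $\widehat\mu_u$. Since $\beta=\E Y-\E w+\E u$, this proves \eqref{rate1}.

On $J$ the bound of Lemma \ref{bias} is at most $C|s|/T$. Together with \eqref{stoch} this shows that $\widehat\psi_w-\psi_w$ is bounded on $J$, and so $|e^{\widehat\psi_w}-\varphi_w|\le C|\varphi_w||\widehat\psi_w-\psi_w|$ there. By \eqref{bern} and (C1), $|\varphi_w(s)|\le\min(1,2M/|s|)$. The inversion formula for distribution functions and Plancherel's theorem give
\[
\|\widehat F_w-F_w\|_2^2\le C\int_J\frac{|\varphi_w|^2|\widehat\psi_w-\psi_w|^2}{s^2}\,ds+\int_{\R\setminus J}\frac{|\varphi_w|^2}{s^2}\,ds
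\le C\big(T^{-2}+n^{-1/6}+T^{-3}\big).
\]
The same holds for $\widehat F_u$, which proves \eqref{rate2}.
\end{proof}

\begin{rem}\label{rem_reg}
The cutoff $T$ does not depend on $m$, and a kernel satisfying \eqref{kernel} for $m$ also does so for every $m'\le m$. The same proof therefore shows that the estimator built for $m$ attains the rate for each $\Theta_{m'}$, $m'\le m$.

Linear regressors cause no loss. Let $Y=\beta+\alpha^\top X+\varepsilon$, where $X$ is independent of $\varepsilon$, $\E\|X\|^2<\infty$ and $\widehat\alpha-\alpha=O_P(n^{-1/2})$. Using $Y_j-\widehat\alpha^\top X_j$ in place of $Y_j-\alpha^\top X_j$ changes $\varphi_n(t)$ and $\varphi_n'(t)$ by at most $(1+|t|)O_P(n^{-1/2})$, and the sample mean by $O_P(n^{-1/2})$. This is negligible in \eqref{event}. Hence \eqref{rate1} and \eqref{rate2} hold with probability tending to one.
\end{rem}

\subsection{Optimality}

The rates are slow, but no procedure improves on them, even if the noise variance is known.

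\begin{thm}\label{lower}
For each $m\ge0$ there is $M_0(m)$ with the following property. Let $M\ge M_0(m)$, fix $\sigma\in(0,\bar\sigma]$, and let $\vartheta$ be any one of $\beta$, $\E w$, $\E u$. Then for some $c>0$,
\[
\liminf_{n\to\infty}\ \inf_{\widehat\vartheta}\ \sup\ \mathbb P\big(|\widehat\vartheta-\vartheta|\ge c(\log n)^{-(m+1)/2}\big)\ge\frac12 .
\]
The infimum is over all estimators, and the supremum is over the structures in $\Theta_m$ with this value of $\sigma$. For $m=0$ the same statement holds for $F_w$ and for $F_u$ under $L^2$ loss.
\end{thm}

The proof is in Appendix \ref{AppB}. It perturbs the two tiers in opposite directions and shifts the frontier, in such a way that $\varphi_Y$ is unchanged on a long interval. Thus \eqref{rate1} is the minimax rate for every $m$, and \eqref{rate2} is the minimax rate for $m=0$.

\subsection{Tests for one tier}

Let $\mathcal G$ be any family of distribution functions on $[0,\infty)$ with finite means, and consider
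\[
\mathcal H_0:\ F_u\in\mathcal G,
\]
with $\beta$, $\sigma$ and the law of $w$ left unspecified within $\Theta_0$. Choose $\eta_n\to0$ with $\eta_n\sqrt{\log n}\to\infty$. Reject $\mathcal H_0$ when
\[
D_n=\inf_{G\in\mathcal G}\|\widehat F_u-G\|_2>\eta_n .
\]

\begin{corollary}\label{test}
Uniformly over $\Theta_0$, the probability of rejection tends to zero under $\mathcal H_0$, and it tends to one over the structures with $\inf_{G\in\mathcal G}\|F_u-G\|_2\ge2\eta_n$. If $\mathcal G$ is the exponential or the half--normal scale family, the test is consistent against every fixed alternative in $\Theta_0$.
\end{corollary}

\begin{proof}
The statistic $D_n$ differs from $\inf_G\|F_u-G\|_2$ by at most $\|\widehat F_u-F_u\|_2$, so the first claim follows from \eqref{rate2}. For the two scale families, $\|F_u-G\|_2$ is continuous in the scale. It has a positive limit as the scale tends to zero and diverges as the scale tends to infinity. Its infimum is therefore positive when $F_u\notin\mathcal G$.
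\end{proof}

\section{Conclusions}\label{sec_4}

With independent errors and normal noise, the two--tier SFM does not need parametric laws for its tiers. Apart from the case of two uniform tiers, the shape restriction shared by the exponential and half--normal specifications already determines the frontier and all three error laws. If the noise is only known to be symmetric with a nonvanishing CF, the frontier and the net effect remain identified for tiers in $\mathcal Z^*$. On the classes $\Theta_m$ a closed--form estimator of the frontier and the two means is rate--optimal, and the lower bound shows that faster rates must come from further assumptions.

Several questions remain. Our statistical results are asymptotic, the test is conservative by construction, and we have not studied finite--sample performance. We have not determined the optimal rate for the distribution functions when $m\ge1$, nor the rates under noise with a polynomially decaying CF. Finally, independence of the two tiers is used throughout, and dependent tiers would require a different argument.

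\section*{Appendices}
\appendix

\section{Proof of Lemma \ref{bias}}\label{AppA}

The first two conditions in \eqref{kernel} show that $P_T$ annihilates $t$ and $t^2$. By \eqref{logcf}, therefore, $P_T\ell=P_T\psi$, where $\psi(t)=\psi_w(t)+\psi_u(-t)$.

\emph{Step 1: an exact inversion formula.} By (C2) and Lemma \ref{mono}, $w\in\mathcal Z$, so $\psi_w$ extends to $\Hp$. Both $-iz\varphi_w(z)$ and $-iz$ have nonnegative real part there. Hence, with principal logarithms,
\begin{equation}\label{branch}
\psi_w(z)=\Log\{-iz\varphi_w(z)\}-\Log(-iz),\qquad z\in\Hp\setminus\{0\},
\end{equation}
since both sides are continuous logarithms of $\varphi_w$ that are real on the imaginary axis. In particular $|\im\psi_w|\le\pi$. By (C2), $|\varphi_w(t)|\ge(\sqrt2M|t+i|)^{-1}$ on $\R$. Equality in \eqref{poisson} extends this bound to $\Hp$, because $\log|z+i|$ is the Poisson integral of its boundary values. Thus $\psi_w(z)=O(\log(2+|z|))$ on $\Hp$, and the same holds for $\psi_u$.

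Fix a real $s\neq0$. Integrate $\psi_w(z)\{(z-s)^{-1}-z^{-1}\}$ around a large half--disc in $\Hp$, indented at $0$ and $s$. The large arc contributes $o(1)$ and $\psi_w(0)=0$, so the principal value along $\R$ equals $\pi i\psi_w(s)$. For $\psi_u(-z)$, integration in the lower half--plane gives $-\pi i\psi_u(-s)$. Adding the two,
\begin{equation}\label{inv}
\psi_w(s)=\frac{\psi(s)}2+\frac1{2\pi i}\pv\!\int\psi(t)\Big(\frac1{t-s}-\frac1t\Big)dt .
\end{equation}

\emph{Step 2: the truncation error.} Put $r(y)=(K(y)-1)/y$. This function is smooth, vanishes on $[-1/2,1/2]$, and equals $-1/y$ for $|y|\ge1$. Also $K(t/T)/t=1/t+r(t/T)/T$. Let $\tau=s/T$ and $R_\tau(y)=r(y-\tau)-r(y)$. Shifting the variable in the first term of the integral in \eqref{PT} and subtracting \eqref{inv}, we obtain
\begin{equation}\label{err}
(P_T\psi)(s)-\psi_w(s)=\frac1{2\pi i}\int\psi(Ty)R_\tau(y)\,dy .
\end{equation}
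For $|\tau|\le1/4$ the function $R_\tau$ vanishes on $[-1/4,1/4]$. It satisfies $|R_\tau(y)|\le C|\tau|/y^2$ and $\int R_\tau=0$.

\emph{Step 3: expansion of $\psi$.} We claim that for $|t|\ge t_0(m,M)$,
\begin{equation}\label{expand}
\psi(t)=c_0-2\log|t|+\sum_{j=1}^{m-1}c_jt^{-j}+O(|t|^{-m}),
\end{equation}
with all constants bounded in terms of $m$ and $M$.

For $m=0$, (C1), (C2) and \eqref{bern} give $1/(2M)\le|t\varphi_w(t)|\le2M$ when $|t|\ge1$. So the first logarithm in \eqref{branch} is bounded. For $m\ge1$, let $f$ be the density of $w$. Integration by parts and (C3) give
\[
-it\varphi_w(t)=\sum_{j=0}^{m-1}f^{(j)}(0)(-it)^{-j}+O(|t|^{-m}).
\]
Here $|f^{(j)}(0)|\le M$, and $f(0)\ge1/M$ on letting $t\to\infty$ in (C2). So the first logarithm in \eqref{branch} has an expansion in powers of $1/t$ to the same order. The same holds for $u$. Since $\Log(-it)+\Log(it)=2\log|t|$, the claim follows.

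\emph{Step 4: conclusion.} Let $e_0(y)=\log|y|$ and $e_j(y)=y^{-j}$ for $j\ge1$, and put $G_j(\tau)=\int e_jR_\tau$. Each $G_j$ is smooth on $[-1/4,1/4]$, and $G_j(0)=0$. For $k\ge1$, integration by parts gives
\[
G_j^{(k)}(0)=\int e_j^{(k)}(y)r(y)\,dy=\text{const}\cdot\int y^{-j-k}r(y)\,dy .
\]
This vanishes for $j+k\le m$ by the last condition in \eqref{kernel}. Hence $|G_j(\tau)|\le C|\tau|^{m+1-j}$ for $0\le j\le m$.

Let $T\ge4t_0$ and insert \eqref{expand} into \eqref{err}. The constant $c_0-2\log T$ drops out because $\int R_\tau=0$. What remains is at most
\[
C\Big(|\tau|^{m+1}+\sum_{j=1}^{m-1}T^{-j}|\tau|^{m+1-j}+T^{-m}|\tau|\Big)\le C|s|(1+|s|)^mT^{-m-1}.\tag*{$\square$}
\]

\section{Proof of Theorem \ref{lower}}\label{AppB}

Put $T=2\sqrt{\log n}/\sigma$ and take $n$ so large that $T\ge2$. In Steps 1--3 the constants depend only on $m$.

\emph{Step 1: the perturbation.} Let $\chi$ be a real, even, smooth, compactly supported function equal to one on $[-1,1]$. Let $\gamma$ be the Schwartz function with $\int e^{itx}\gamma(x)\,dx=it\chi(t)$. It is real and odd, and $\int_0^\infty x\gamma(x)\,dx=1/2$. Define $A(t)=\int_0^\infty(e^{itx}-1)\gamma(x)\,dx$. Then $A$ is bounded, and
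\begin{equation}\label{Aid}
A(t)-A(-t)=it\quad(|t|\le1),\qquad A(t)=it/2+O(t^2)\quad(t\to0).
\end{equation}
Let $b(x)=4(1+x)^{-5}$, a density on $[0,\infty)$ with second moment $1/3$. Define the density
\[
f_0(x)=(1-T^{-m-1})\,b(x)+T^{-m}b(Tx),
\]
and call its CF $\varphi_0$. Let $\gamma_+$ be the restriction of $\gamma$ to $[0,\infty)$ and $\bar\gamma=\int\gamma_+$. For $|\eta|\le1$ put
\[
q=\sum_{j\ge1}\frac{\eta^{j-1}}{j!}\gamma_+^{*j},\qquad q_T(x)=Tq(Tx),\qquad f_\eta=e^{-\eta\bar\gamma}\,(f_0+\eta\,q_T*f_0).
\]
The Fourier transform of $f_\eta$ is
\begin{equation}\label{feta}
\varphi_\eta(t)=\varphi_0(t)\exp\{\eta A(t/T)\},
\end{equation}
so $f_\eta$ integrates to one.

For smooth functions on $[0,\infty)$ we have
\begin{equation}\label{leib}
(g_1*g_2)^{(j)}=\sum_{l<j}g_1^{(l)}(0)\,g_2^{(j-1-l)}+g_1^{(j)}*g_2 .
\end{equation}
It follows that the norm $\sum_{l\le m}\int|g^{(l)}|$ is submultiplicative under convolution, up to a constant. So is the norm $\sup_x(1+x)^6|g(x)|$. Hence, uniformly in $|\eta|\le1$,
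\begin{equation}\label{qb}
|q(x)|\le C(1+x)^{-6},\qquad\int|q_T^{(l)}|\le CT^l\quad(0\le l\le m).
\end{equation}

\emph{Step 2: membership in $\mathcal F_m(M)$.} Let $|\eta|\le\epsilon T^{-m}$, with $\epsilon\in(0,1)$ to be chosen. We have
\[
-f_0'(x)=20(1-T^{-m-1})(1+x)^{-6}+20\,T^{1-m}(1+Tx)^{-6}
\]
and
\[
e^{\eta\bar\gamma}f_\eta'-f_0'=\eta f_0(0)\,q_T+\eta\,q_T*f_0'.
\]
Since $f_0(0)\le8$, the first term on the right is at most $C\epsilon|f_0'|$ in absolute value, by \eqref{qb}. For the second term, splitting the integral at $x/2$ shows that for $1\le\lambda\le T$,
\[
\int_0^xT(1+Ty)^{-6}\{1+\lambda(x-y)\}^{-6}dy\le C(1+\lambda x)^{-6}.
\]
Using this with $\lambda=1$ and $\lambda=T$ gives $|q_T*f_0'|\le C|f_0'|$. Fix $\epsilon$ so small that
\[
|e^{\eta\bar\gamma}f_\eta'-f_0'|\le\tfrac12|f_0'|.
\]
Then $f_\eta$ is decreasing. Being integrable, it tends to zero, so it is positive and satisfies $f_\eta\le Cf_0$. This gives (C1).

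On $[-1,1]$ we have $|\varphi_0|\ge5/6$, because the second moment of $f_0$ is at most $1/3$. For $|t|\ge1$, \eqref{cflow} gives
\[
|t\varphi_0(t)|\ge\tfrac12\int(1-\cos tx)|b'(x)|\,dx\ge c .
\]
Since $A$ is bounded, (C2) follows from \eqref{feta}.

Finally, $\int|f_0^{(j)}|\le C$ for $j\le m+1$ and $|f_0^{(l)}(0)|\le C$ for $l\le m$. Apply \eqref{leib} with $g_1=f_0$ and $g_2=q_T$, and use \eqref{qb} and $|\eta|\le T^{-m}$. This gives (C3). Thus $f_\eta\in\mathcal F_m(M)$ for all $M\ge M_0(m)$.

\emph{Step 3: two structures.} Let $\eta=\epsilon T^{-m}$. Both structures have $\mathcal N(0,\sigma^2)$ noise. In the first, $\beta=0$ and both tiers have density $f_0$. In the second, $\beta=-\eta/T$, the density of $w$ is $f_\eta$, and the density of $u$ is $f_{-\eta}$. By \eqref{feta} the ratio of the two CFs of $Y$ is
\[
\exp\{-i\eta t/T+\eta A(t/T)-\eta A(-t/T)\},
\]
which equals one for $|t|\le T$ by \eqref{Aid}.

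By \eqref{Aid} and \eqref{feta}, $\E w$ increases by $\eta/(2T)$ and $\E u$ decreases by $\eta/(2T)$. So each of $\beta,\E w,\E u$ differs between the two structures by at least $\epsilon T^{-m-1}/2$. For large $T$, Plancherel's theorem shows that the squared $L^2$ distance between the two versions of $F_w$, or of $F_u$, is at least
\[
\frac1{2\pi}\int_{-1}^1|\varphi_0(s)|^2\,\frac{|e^{\pm\eta A(s/T)}-1|^2}{s^2}\,ds\ge c\,\eta^2/T^2 .
\]

\emph{Step 4: the structures cannot be told apart.} Let $p_0,p_1$ be the two densities of $Y$. Their CFs agree on $[-T,T]$ and are bounded by $e^{-\sigma^2t^2/2}$. Hence
\[
\|p_0-p_1\|_2\le Ce^{-\sigma^2T^2/2}=Cn^{-2}.
\]
Both densities have bounded second moments. Splitting the line at $|y|=n$ therefore gives
\[
\int|p_0-p_1|\le\sqrt{2n}\,\|p_0-p_1\|_2+Cn^{-2}\le Cn^{-3/2}.
\]
The total variation distance between the laws of the two samples is thus $O(n^{-1/2})$.

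For any estimator, the events that it lies within less than half the separation of the first target and of the second target are disjoint. The sum of its two error probabilities is therefore at least $1-O(n^{-1/2})$. Since $T$ is proportional to $\sqrt{\log n}$, the theorem follows. \hfill$\square$

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Aigner, D., Lovell, C.A.K. and Schmidt, P. (1977). Formulation and estimation of stochastic frontier production function models. \emph{J. Econometrics} 6, 21--37.

Belomestny, D. and Reiss, M. (2006). Spectral calibration of exponential L\'evy models. \emph{Finance Stoch.} 10, 449--474.

Ben--Moshe, D. and Genesove, D. (2025). Assignment at the frontier: identifying the frontier structural function and bounding mean deviations. arXiv:2504.19832.

Chen, Y.--T. and Wang, H.--J. (2012). Centered--residuals--based moment estimator and test for stochastic frontier models. \emph{Econometric Rev.} 31, 625--653.

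Delaigle, A. and Hall, P. (2016). Methodology for non--parametric deconvolution when the error distribution is unknown. \emph{J. R. Stat. Soc. B} 78, 231--252.

D\"oring, L., Savov, M., Trottner, L. and Watson, A.R. (2024). The uniqueness of the Wiener--Hopf factorisation of L\'evy processes and random walks. \emph{Bull. London Math. Soc.} 56.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.

Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.

Florens, J.--P., Simar, L. and Van Keilegom, I. (2020). Estimation of the boundary of a variable observed with symmetric error. \emph{J. Amer. Statist. Assoc.} 115, 425--441.

Hall, P. and Simar, L. (2002). Estimating a changepoint, boundary, or frontier in the presence of observation error. \emph{J. Amer. Statist. Assoc.} 97, 523--534.

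Kneip, A., Simar, L. and Van Keilegom, I. (2015). Frontier estimation in the presence of measurement error with unknown variance. \emph{J. Econometrics} 184, 379--393.

Koosis, P. (1988). \emph{The Logarithmic Integral I}. Cambridge University Press.

Kumbhakar, S.C. and Parmeter, C.F. (2009). The effects of match uncertainty and bargaining on labor market outcomes: evidence from firm and worker specific estimates. \emph{J. Prod. Anal.} 31, 1--14.

Meeusen, W. and van den Broeck, J. (1977). Efficiency estimation from Cobb--Douglas production functions with composed error. \emph{Int. Econ. Rev.} 18, 435--444.

Meintanis, S.G. and Papadimitriou, C.K. (2022). Goodness--of--fit tests for stochastic frontier models based on the characteristic function. arXiv:2202.13445.

Papadimitriou, C.K., Meintanis, S.G., Andrade, B.B. and Tsionas, M.G. (2022). Specification tests for normal/gamma and stable/gamma stochastic frontier models based on empirical transforms. arXiv:2212.08867.

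Papadopoulos, A. (2015). The half--normal specification for the two--tier stochastic frontier model. \emph{J. Prod. Anal.} 43, 225--230.

Papadopoulos, A. (2021). The two--tier stochastic frontier framework (2TSF): measuring frontiers wherever they may exist. In C.F. Parmeter and R.C. Sickles (eds.), \emph{Advances in Efficiency and Productivity Analysis}. Springer.

Parmeter, C.F. (2018). Estimation of the two--tiered stochastic frontier model with the scaling property. \emph{J. Prod. Anal.} 49, 37--47.

Polachek, S.W. and Yoon, B.J. (1987). A two--tiered earnings frontier estimation of employer and employee information in the labor market. \emph{Rev. Econ. Stat.} 69, 296--302.

P\'olya, G. (1918). \"Uber die Nullstellen gewisser ganzer Funktionen. \emph{Math. Z.} 2, 352--383.

Schwarz, M. and Van Bellegem, S. (2010). Consistent density deconvolution under partially known error distribution. \emph{Statist. Probab. Lett.} 80, 236--241.

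Trabs, M. (2014). Calibration of self--decomposable L\'evy models. \emph{Bernoulli} 20, 109--140.

Wang, W.S., Amsler, C. and Schmidt, P. (2011). Goodness of fit tests in stochastic frontier models. \emph{J. Prod. Anal.} 35, 95--118.

\endgroup
\end{document}
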